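# Approximation Guarantees for Penalized Semidefinite Programming under Modulus Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized semidefinite programming (SDP) recovers feasible points of non-convex quadratic programs by repeatedly adding a linear term to the objective of a relaxation. These points are often nearly optimal, but the existing theory is local. We prove worst-case bounds relative to the global optimum. The setting is the maximization of $\|Bx+c\|^2$ under compact convex constraints on the squared moduli of the variables, with the penalty weighted by $B^*B$. The penalty parameter is raised gradually, and small perturbations of the initial point are tested. The resulting deterministic procedure uses polynomially many exact SDP solves. Up to any $\varepsilon>0$, it attains the ratio $0.54$ for real variables, $3/4$ for complex variables, and $1-1/(2d)$ for $d$-dimensional variables. The last ratio matches the integrality gap up to $O(d^{-2})$. A Boolean example shows that omitting either modification can destroy the guarantee. For MAXCUT on connected graphs, we give a concave edge penalty under which every local maximizer is a cut. Any local maximizer reached by ascent from the SDP solution is a $0.777$-approximation.

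**Keywords.** Semidefinite programming · Penalty methods · Non-convex optimization · Approximation algorithms

## 1 Introduction

This paper concerns quadratically-constrained quadratic programs (QCQPs) whose constraints involve only the moduli of the variables. The class includes Boolean and box-constrained problems, as well as the unit-modulus problems of angular synchronization, phase retrieval and waveform design. These problems are NP-hard, and the standard tool for them is the semidefinite programming (SDP) relaxation.

When the relaxation is inexact, its solution has to be converted into a feasible point. One way is randomized rounding. It achieves the ratio $0.878$ for MAXCUT [6]. For maximizing a positive semidefinite form, it achieves $2/\pi$ with real variables [7, 8], $\pi/4$ with complex variables [9], and

$$\gamma(d)=\frac2d\left(\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\right)^2=1-\frac1{2d}+O(d^{-2})$$

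with unit vectors in $\mathbb R^d$ [10]. The number $\gamma(d)$ is the worst-case integrality ratio [10, 11]. Improving on $2/\pi$ is NP-hard [12], and a recent preprint gives the corresponding result for MAXCUT [13].

Another way is penalization, which leaves the constraints of the relaxation intact and modifies its objective until the solution has rank one. Madani, Kheirandishfard, Lavaei and Atamtürk [1] develop this approach for general QCQP. They prove that it produces a feasible point when it starts close to the feasible set at a regular point. Their sequential version comes within a few percent of the reference values on benchmark problems. Krechetov et al. [4] report that an increasing entropy penalty often outperforms randomized rounding. Neither observation comes with a bound relative to the global optimum. We show that, for the class above, penalization is itself an approximation algorithm.

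### 1.1 Contributions

We consider the maximization of $\|Bx+c\|^2$ under modulus constraints, and use the penalty of [1] in the coordinates $Bx$. Let $U$ be the value of the relaxation, and let $d$ be the real dimension of each variable.

Our first result holds at every local optimum of the underlying merit function. At penalty parameter $\eta<1/d$, the weighted violation of the rank condition is at most $(1-d\eta)U$. No constraint qualification is needed, and the bound does not depend on the number of variables.

Raising $\eta$ lowers the merit function at a rate equal to this violation. Our second result sums these losses. Every monotone sequence of local optima that starts at the relaxed solution and follows a fine schedule yields a feasible point of value at least $(1-\frac1{2d}-\varepsilon)U$. For $d=1$, a sharper form of the first result gives $(0.54-\varepsilon)U$. A deterministic procedure attains these bounds with polynomially many SDPs. Because $0.54>1/2$, we also obtain a constant ratio for bilinear Boolean problems.

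We then treat MAXCUT with an edge penalty, with ratio $0.777$, and orthogonality constraints, with ratio $1/e-\varepsilon$. These two results concern exact local maximizers, and we prove no iteration bound for them.

The constants above are smaller than those of randomized rounding, which can also be derandomized [14]. Their significance is that they hold for penalization, for which we know of no earlier worst-case ratio. The papers [1, 3] prove local feasibility results, and [2] proves convergence to a Karush–Kuhn–Tucker point from a feasible start. Increasing penalty schedules are standard in the convex–concave procedure [5]. Fixed points of iterated linear optimization over the MAXCUT relaxation are studied in [15].

Two earlier ideas enter the proofs. Mei et al. [16] average second-order conditions to bound the local optima of rank-$k$ factorizations, with an error of order $1/(k-1)$ that gives no information at rank one. We average in a similar way, but use the outcome to bound the rate of loss along a path. Our test directions can also be viewed as small steps of a diffusion rounding, in the spirit of [17, 18].

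### 1.2 Notations

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $(\cdot)^*$ is the conjugate transpose. We write $\langle M,N\rangle=\operatorname{Re}\operatorname{tr}(M^*N)$, and $\|\cdot\|$ is the corresponding norm. The rows of $x\in\mathbb F^{n\times k}$ are $x_1,\dots,x_n$. Each has real dimension $d$, where $d=k$ if $\mathbb F=\mathbb R$ and $d=2k$ if $\mathbb F=\mathbb C$. The set $\mathcal B$ is the standard real orthonormal basis of $\mathbb F^{n\times k}$. Each of its $nd$ members has one nonzero entry, equal to $1$ or $\sqrt{-1}$.

### 1.3 Outline

Section 2 introduces the problem and its relaxation. Section 3 contains the main theorems, their proofs and the sequential procedure. Section 4 covers indefinite objectives and MAXCUT, and Section 5 concludes. Orthogonality constraints are treated in Appendix A.

## 2 Preliminaries

Let $B\in\mathbb F^{m\times n}$, $c\in\mathbb F^{m\times k}$ and $A=B^*B$. Let $\mathcal D\subset\mathbb R^n_+$ be nonempty, compact and convex. We consider

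$$\underset{x\in\mathbb F^{n\times k}}{\text{maximize}}\quad f(x)=\|Bx+c\|^2\qquad\text{s.t.}\quad(\|x_1\|^2,\dots,\|x_n\|^2)\in\mathcal D.\tag{1}$$

When $\mathcal D$ is a polytope, (1) is a QCQP and the convex programs below are SDPs. For $k=1$, the choice $\mathcal D=\{\mathbf 1\}$ gives Boolean or unit-modulus variables, and $\mathcal D=[0,1]^n$ gives bound constraints.

### 2.1 Convex relaxation

Introduce a Hermitian matrix $X$ in place of $xx^*$, and define

$$\mathcal K=\{(x,X)\mid X\succeq xx^*,\ \operatorname{diag}X\in\mathcal D\},\qquad \bar f(x,X)=\langle A,X\rangle+2\langle c,Bx\rangle+\|c\|^2.$$

The relaxed value $U=\max_{\mathcal K}\bar f$ is an upper bound on the optimum of (1). We assume $U>0$, since otherwise every feasible point is optimal.

**Definition 1 (Violation and merit function).** For $P=(x,X)\in\mathcal K$, set

$$S(P)=\langle A,X-xx^*\rangle,\qquad \Phi_\eta(P)=\bar f(P)-\eta S(P)=f(x)+(1-\eta)S(P).$$

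For $0\le\eta\le1$, both quantities lie in $[0,U]$.

## 3 Penalized SDP

Given an initial point $\hat x$ and a parameter $\eta\ge0$, the penalized SDP is

$$G_\eta(\hat x)=\max_{(x,X)\in\mathcal K}\ \bar f(x,X)-\eta\big(\langle A,X\rangle-2\langle\hat x,Ax\rangle+\langle\hat x,A\hat x\rangle\big).\tag{2}$$

For real scalar variables and invertible $B$, this is exactly the penalized SDP of [1], with the full semidefinite cone, written in the variable $Bx$.

The objective of (2) equals $\Phi_\eta(x,X)-\eta\|B(x-\hat x)\|^2$. Hence every solution $P$ has $\Phi_\eta(P)\ge G_\eta(\hat x)$, and every $(x,X)\in\mathcal K$ has $G_\eta(x)\ge\Phi_\eta(x,X)$. The sequential update $\hat x\leftarrow x$ of [1] is therefore an ascent method for $\Phi_\eta$.

At $\eta=1$ the objective is $2\langle\hat z,Bx+c\rangle-\|\hat z\|^2$, where $\hat z=B\hat x+c$. Given a solution $(x,X)$, let $x_i^\sharp$ have norm $\sqrt{X_{ii}}$ and the direction of the $i$th row of $B^*\hat z$. Any direction may be used if that row vanishes. Since $\|x_i\|^2\le X_{ii}$, the pair $(x^\sharp,x^\sharp x^{\sharp*})$ also solves (2), and $x^\sharp$ is feasible for (1). We call this the *final round* from $\hat x$. If $(\hat x,\hat X)\in\mathcal K$ for some $\hat X$, then

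$$f(x^\sharp)\ge G_1(\hat x)\ge f(\hat x).\tag{3}$$

### 3.1 Theoretical analysis

The following substitute for local optimality can be tested with $2nd+1$ penalized SDPs.

**Definition 2 (Stability).** Let $P=(x,X)\in\mathcal K$, $W=(X-xx^*)^{1/2}$, $0\le\eta<1$ and $0<h\le1$. The *probes* of $P$ are $x$ and the points $x\pm h(1-\eta)WE$ for $E\in\mathcal B$. The point $P$ is *$h$-stable at $\eta$* if every probe $\hat x$ satisfies

$$G_\eta(\hat x)\le\Phi_\eta(P)+h^4U/n.$$

The first theorem bounds the violation at all locally optimal or stable points.

**Theorem 1.** *Let $0\le\eta<1$, $\tau=1-\eta$ and $\sigma=1-d\eta$.*

*(a) If $\sigma>0$, every local maximizer $P$ of $\Phi_\eta$ on $\mathcal K$ satisfies, for all $\alpha\in[0,1]$,*

$$\alpha(2-\alpha)\,\Phi_\eta(P)+\left[\frac{(1-\alpha\tau)^2}{\sigma}+\alpha^2\tau\eta\right]S(P)\le U.\tag{4}$$

*In particular, $S(P)\le(1-d\eta)U$.*

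*(b) If $\sigma>0$ and $P$ is $h$-stable at $\eta$, then (4) holds with right side $(1+5dh^2/\sigma^3)U$.*

*(c) If $\sigma\le0$, every local maximizer has $S(P)=0$. If also $A\succ0$, then $X=xx^*$.*

The second theorem converts this bound into an approximation ratio. It does not depend on how the successive points are found.

**Theorem 2.** *Let $T\ge2$ be an integer, $\eta_t=t/(dT)$, and $0<h\le(5dT^3)^{-1/2}$. Let $P_0$ solve the relaxation. For $t=1,\dots,T-1$, suppose that $P_t\in\mathcal K$ is a local maximizer of $\Phi_{\eta_t}$ or is $h$-stable at $\eta_t$, and that*

$$\Phi_{\eta_t}(P_t)\ge\Phi_{\eta_t}(P_{t-1}).$$

*Then the final round from the $x$-component of $P_{T-1}$ gives a feasible point of (1) with*

$$f(x^\sharp)\ge\Big(1-\frac1{2d}-\frac4T\Big)U.$$

*If $d=1$, then also $f(x^\sharp)\ge(0.54-33/T)\,U$.*

For real variables, no method can guarantee more than $\gamma(d)U$ on all instances. The coefficient of $1/d$ in Theorem 2 is therefore optimal.

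### 3.2 Proof of theorems

Scale $B$ and $c$ so that $U=1$. Fix $P=(x,X)\in\mathcal K$ and $\eta\in[0,1)$, and write $S=S(P)$, $\Phi=\Phi_\eta(P)$ and $r_i=\sqrt{X_{ii}}$.

The first lemma gives explicit lower bounds on the values of penalized SDPs. For $z'\in\mathbb F^{m\times k}$ and $Z'\in\mathbb F^{m\times n}$, let $a_i'$ be the $i$th row of $B^*[z',Z']$, and define

$$\Psi_\eta(z',Z')=2\langle c,z'\rangle+2\sum_ir_i\|a_i'\|-\|z'\|^2-\frac{\|Z'\|^2}{1-\eta}.$$

**Lemma 1.** *Let $[x',W']$ have rows $v_i'$ with $\|v_i'\|=r_i$ and $\langle v_i',a_i'\rangle=r_i\|a_i'\|$. Then $P'=(x',x'x'^*+W'W'^*)$ belongs to $\mathcal K$, and*

$$\Psi_\eta(z',Z')\le\Phi_\eta(P')-\|Bx'+c-z'\|^2.$$

*Consequently, $\Psi_0\le1$, and $\Psi_\eta(B\hat x+c,Z')\le G_\eta(\hat x)$ for all $\hat x$ and $Z'$.*

*Proof.* The matrix component of $P'$ has the same diagonal as $X$, so $P'\in\mathcal K$. By the choice of rows,

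$$\Psi_\eta(z',Z')=\big(2\langle z',Bx'+c\rangle-\|z'\|^2\big)+\big(2\langle Z',BW'\rangle-\|Z'\|^2/\tau\big).$$

The first bracket equals $f(x')-\|Bx'+c-z'\|^2$. The second is at most $\tau\|BW'\|^2=\tau S(P')$. The two consequences follow from $\Phi_0\le1$ and $\eta\le1$. ∎

We apply the lemma at variations of

$$z=Bx+c,\qquad Z=\tau BW,\qquad\text{for which}\qquad\|z\|^2=\Phi-\tau S,\quad\|Z\|^2=\tau^2S.$$

Write the $i$th row of $B^*[z,Z]$ as $a_i=(u_i,g_i)$. Put $\lambda_i=\|a_i\|$ and $y_i=\|g_i\|^2/\lambda_i^2\in[0,1]$, with $y_i=0$ if $\lambda_i=0$. Define

$$Q_0=\langle c,z\rangle+\sum_ir_i\lambda_i,\qquad Q_1=\sum_ir_i\lambda_iy_i,\qquad Q_2=\sum_ir_i\lambda_iy_i^2.$$

The rows of $[x,W]$ have norms $r_i$. The Cauchy–Schwarz inequality thus gives

$$Q_0\ge\langle c,z\rangle+\langle B[x,W],[z,Z]\rangle=\Phi,\qquad\Psi_\eta(z,Z)=2Q_0-\Phi\ge\Phi.\tag{5}$$

The next lemma estimates the effect of rescaling $Z$ and of moving $z$ along the columns of $Z$.

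**Lemma 2.** *For $\beta\in\mathbb R$ and $0<h\le1$,*

$$\Psi_\eta(z,(1+\beta)Z)-\Phi\ge2\beta(Q_1-\tau S)-\beta^2\tau S,\tag{6}$$

$$\frac12\sum_{E\in\mathcal B}\sum_\pm\big[\Psi_\eta(z\pm hZE,Z)-\Phi\big]\ge h^2\Big[\Big(1-\frac{h^2}4\Big)\big((d-1)Q_1+Q_2\big)-d\tau^2S\Big].\tag{7}$$

*Proof.* A row with $\lambda_i=0$ stays zero under both variations and may be ignored. Convexity of the norm gives $\|(u_i,(1+\beta)g_i)\|\ge\lambda_i(1+\beta y_i)$. Together with (5), this proves (6).

Write $E=e_j\omega$, where $\omega$ ranges over a real orthonormal basis of $\mathbb F^{1\times k}$. The second variation changes $a_i$ by $\pm D$, where $D=(hg_{ij}\omega,0)$. Let $D_\perp$ be the component of $D$ orthogonal to $a_i$. Then $\|D_\perp\|\le h\lambda_i$. The triangle inequality in the plane, followed by $\sqrt{1+s}\ge1+s/2-s^2/8$ for $s\ge0$, gives

$$\frac{\|a_i+D\|+\|a_i-D\|}2\ge\sqrt{\lambda_i^2+\|D_\perp\|^2}\ge\lambda_i+\Big(1-\frac{h^2}4\Big)\frac{\|D_\perp\|^2}{2\lambda_i}.$$

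Since $\sum_\omega\langle g_{ij}\omega,u_i\rangle^2=|g_{ij}|^2\|u_i\|^2$, we have

$$\sum_{j,\omega}\|D_\perp\|^2=h^2\|g_i\|^2\Big(d-\frac{\|u_i\|^2}{\lambda_i^2}\Big)=h^2\lambda_i^2y_i(d-1+y_i).$$

Finally, $\frac12\sum_\pm\|z\pm hZE\|^2=\|z\|^2+h^2\|ZE\|^2$, and $\sum_E\|ZE\|^2=d\tau^2S$. Substituting these estimates into $\Psi_\eta$ and using (5) proves (7). ∎

Neither variation can gain much at a locally optimal or stable point. This restricts $Q_1$ and $Q_2$.

**Lemma 3.** *If $P$ is a local maximizer of $\Phi_\eta$, then $Q_1=\tau S$ and $Q_2\le\sigma Q_1$. If $P$ is $h$-stable at $\eta$, then*

$$|Q_1-\tau S|\le h^2,\qquad Q_2-\sigma Q_1\le3dh^2.$$

*Proof.* Suppose that $P$ is a local maximizer. Then $[x,W]$ locally maximizes the convex function $\|Bx+c\|^2+\tau\|BW\|^2$ among matrices with row norms $r_i$. The gradient of this function has rows $2a_i$. By convexity, the $i$th row of $[x,W]$ locally maximizes $\langle a_i,\cdot\rangle$ on its sphere. That sphere lies in a real space of dimension at least two, so the row equals $r_ia_i/\lambda_i$ whenever $\lambda_i>0$.

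Apply Lemma 1 to the variations of Lemma 2, keeping the original row when $\lambda_i=0$. The resulting points $P'$ tend to $P$ as $\beta,h\to0$. Hence the left sides of (6) and (7) are nonpositive for small $|\beta|$ and $h$. It follows that $Q_1=\tau S$ and $(d-1)Q_1+Q_2\le d\tau Q_1$. This is the first claim, because $\sigma=d\tau-d+1$.

Now suppose that $P$ is $h$-stable. The map $\hat x\mapsto B\hat x+c$ sends the probes to $z$ and $z\pm hZE$. By Lemma 1, the left side of (6) is at most $h^4$, and that of (7) is at most $dh^4$. Taking $\beta=Q_1-\tau S$ and using $\tau S\le1$ gives $|Q_1-\tau S|\le h^2$. In particular, $Q_2\le Q_1\le2$. Inequality (7) then yields

$$(d-1)Q_1+Q_2\le d\tau^2S+\tfrac32dh^2\le d\tau Q_1+\tfrac52dh^2.\qquad∎$$

The last lemma uses the global bound $U=1$. It shows that a large violation together with a small $Q_2$ would produce a point of $\mathcal K$ better than the relaxed optimum.

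**Lemma 4.** *Let $\sigma>0$, $\alpha\in[0,1]$ and $\zeta=1/\tau$. The left side of (4) is at most*

$$1+\frac{2(\zeta-\alpha)}\sigma(\tau S-Q_1)+\frac{(\zeta-\alpha)^2}{\zeta\sigma^2}(Q_2-\sigma Q_1).$$

*Proof.* For every $s\ge0$,

$$\sqrt{\alpha^2+(\zeta^2-\alpha^2)s}\ \ge\ \alpha+(\zeta-\alpha)s-\frac{(\zeta-\alpha)^2}{2\zeta}s(s-1).\tag{8}$$

Indeed, if $u\ge\alpha$ denotes the left side, the difference of the two sides is

$$\frac{(u-\alpha)(u-\zeta)^2(u+\alpha+2\zeta)}{2\zeta(\zeta+\alpha)^2}.$$

Set $b^2=\alpha^2+(\zeta^2-\alpha^2)/\sigma$. The norm of $(\alpha u_i,bg_i)$ is $\lambda_i$ times the left side of (8) at $s=y_i/\sigma$. Lemma 1 therefore gives

$$1\ge\Psi_0(\alpha z,bZ)\ge2\alpha Q_0+\frac{2(\zeta-\alpha)}\sigma Q_1-\frac{(\zeta-\alpha)^2}{\zeta\sigma^2}(Q_2-\sigma Q_1)-\alpha^2(\Phi-\tau S)-b^2\tau^2S.$$

The claim follows from $Q_0\ge\Phi$ and the identity

$$\frac{2(\zeta-\alpha)\tau}\sigma+\alpha^2\tau-b^2\tau^2=\frac{(1-\alpha\tau)^2}\sigma+\alpha^2\tau\eta.\qquad∎$$

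*Proof of Theorem 1.* Part (a) follows from Lemmas 3 and 4, and its last statement is the case $\alpha=0$. For (b), the same lemmas bound the excess over $1$ by $2h^2/(\tau\sigma)+3dh^2/(\tau\sigma^2)$. This is at most $5dh^2/\sigma^3$, because $\sigma\le\tau\le1$. For (c), Lemma 3 gives $0\le Q_2\le\sigma Q_1\le0$. Every term of $Q_2$ then vanishes, and so does every term of $Q_1=\tau S$. ∎

*Proof of Theorem 2.* Write $F_t=\Phi_{\eta_t}(P_t)$, $S_t=S(P_t)$ and $\sigma_t=1-t/T\ge1/T$. We have $F_0=1$. The monotonicity assumption and (3) give

$$F_{t+1}\ge F_t-\frac{S_t}{dT},\qquad f(x^\sharp)\ge F_{T-1}-(1-\eta_{T-1})S_{T-1}.\tag{9}$$

Theorem 1 applies to every $P_t$, including $P_0$. With $\alpha=0$, it gives $S_t\le\sigma_t+5dh^2/\sigma_t^2\le\sigma_t+1/T$. Hence

$$1-f(x^\sharp)\le\frac1{dT}\Big(\frac{T+1}2+1\Big)+\frac2T\le\frac1{2d}+\frac4T.$$

Now let $d=1$, so that $\sigma=\tau$, and choose $\alpha=1/(1+\tau)$. Theorem 1 gives

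$$S_t\le H(\sigma_t,F_t)+\frac4T,\qquad H(\tau,F)=\frac{\tau\,[(1+\tau)^2-(1+2\tau)F]}{1+\tau^2(1-\tau)}.\tag{10}$$

We compare $F_t$ with the polynomial

$$\varphi(\tau)=\frac{54+23\tau^2+38\tau^3-15\tau^4}{100}.$$

It satisfies $\varphi(1)=1$, and on $[0,1]$ it satisfies $\varphi\ge0.54$ and $\varphi''\le2$. With $\eta=1-\tau$, direct expansion shows that

$$(1+\tau^2\eta)\frac{\varphi'(\tau)}\tau+(1+2\tau)\varphi(\tau)-(1+\tau)^2=\frac{\tau\eta\,(6-7\eta-7\eta^2+30\eta^3)}{100}.$$

The cubic factor is positive. For $\eta\le\frac12$ we have $7\eta+7\eta^2<6$, and for $\eta\ge\frac12$ we have $30\eta^3\ge7\eta^2+4\eta$. Thus $H(\tau,\varphi(\tau))\le\varphi'(\tau)$.

The function $H$ is affine in $F$ with slope in $[-3,0]$. Put $\epsilon_t=\max\{0,\varphi(\sigma_t)-F_t\}$. By (9), (10) and Taylor's theorem,

$$\epsilon_0=0,\qquad \epsilon_{t+1}\le(1+3/T)\,\epsilon_t+5/T^2.$$

Therefore $\epsilon_t\le5(e^3-1)/(3T)<32/T$. The last term in (9) is at most $1/T$, so $f(x^\sharp)\ge0.54-33/T$. ∎

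### 3.3 Sequential penalization procedure

The following procedure modifies that of [1] by raising $\eta$ in stages and by trying nearby initial points. We assume that each SDP is solved exactly.

> **Algorithm 1.** Input: $T\ge2$ and $0<h\le(5dT^3)^{-1/2}$.
>
> 1. Solve the relaxation to obtain $P$ and $U$.
> 2. For $t=1,\dots,T-1$, set $\eta=t/(dT)$. While some probe $\hat x$ of $P$ has $G_\eta(\hat x)>\Phi_\eta(P)+h^4U/n$, replace $P$ by a solution of (2) for that probe.
> 3. Return the result of the final round from the $x$-component of $P$.

**Corollary 1.** *Algorithm 1 solves at most $(2nd+1)(nh^{-4}+T)$ SDPs, and its output satisfies the bounds of Theorem 2. In particular, for $0<\varepsilon<1$, it needs $O(n^2d^3\varepsilon^{-6})$ SDPs to attain the ratio $1-\frac1{2d}-\varepsilon$ for (1), and the ratio $0.54-\varepsilon$ when $d=1$.*

*Proof.* The merit value starts at $U$ and never exceeds $U$. The increases of $\eta$ lower it by at most $U$ in total, and each replacement raises it by more than $h^4U/n$. So there are at most $nh^{-4}$ replacements. Each test uses at most $2nd+1$ SDPs, and each stage ends at an $h$-stable point. For the last claim, take $T=\lceil33/\varepsilon\rceil$ and the largest permitted $h$. ∎

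The next example shows what can happen if either modification is omitted.

**Example 1.** Let $0<\delta\le\frac12$, and choose $N$ with $(\ln N)/\pi-1>\delta^{-2}$. Put $b_j=(\cos\frac{\pi j}N,\sin\frac{\pi j}N)$. Over $x\in\{\pm1\}^2$ and $y\in\{\pm1\}^N$, maximize

$$(x_1+x_2)^2+\delta^2(x_1-x_2+2)^2+\frac{\delta^2}{N^2}\Big\|\sum_{j=1}^Ny_jb_j\Big\|^2.$$

The optimum is at least $4$. Call a point of the cube *poor* if $x_1=-x_2$. Its value is then at most $17\delta^2$. Starting from any relaxed optimum, solve (2) repeatedly. We claim the following.

- **(a)** If each initial point is the previous solution, then every iterate is poor, for every sequence of parameters $\eta\ge0$.
- **(b)** Suppose that $\eta$ is constant, and that each initial point differs from the previous solution by at most $\delta^4$ in every coordinate. Then either every iterate is poor, or no feasible point is a fixed point of (2) for this $\eta$.

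Problem (2) separates into an $x$-block and a $y$-block. Let $A_x$ be the block of $A$ belonging to $x$. Up to a constant, half of the objective of the $x$-block is

$$\tau(1-\delta^2)X_{12}+g^\top x,\qquad g=\eta A_x\hat x+2\delta^2(1,-1)^\top.$$

Positive semidefiniteness gives $0\le1+X_{12}\le2(1-x_1)+2(1+x_2)$. Hence

$$\min\{g_1,-g_2\}>2\max\{\tau,0\}\quad\Longrightarrow\quad\text{the solution has }x=(1,-1).\tag{11}$$

For (a), let $\hat x=(s,-s)$ with $s\ge0$, so that $g=2\delta^2(1+\eta s)(1,-1)^\top$. If $\tau\le0$, apply (11). If $\tau>0$, write $x_i=\cos\theta_i$ with $\theta_i\in[0,\pi]$, and put $s'=\sin\frac{\theta_2-\theta_1}2$. The largest admissible $X_{12}$ is $1-2s'^2$, and $x_1-x_2=2s'\sin\frac{\theta_1+\theta_2}2$. The unique solution is therefore

$$x=(s',-s'),\qquad s'=\min\Big\{1,\frac{\delta^2(1+\eta s)}{\tau(1-\delta^2)}\Big\}.$$

The case $\eta=0$ shows that the relaxed optimum has this form, with $s'\ge\delta^2$. Induction proves (a).

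For (b), suppose that a feasible fixed point exists, with $y$-component $y$. We first show that $\tau<\delta^2$, and may assume $\tau>0$. Put $z=\sum_jy_jb_j$ and $\lambda_j=y_jb_j^\top z$. Consider the relaxed point $(y',y'y'^\top+ww^\top)$, where $y_j'=y_j\cos(\epsilon\xi_j)$ and $w_j=\sin(\epsilon\xi_j)$. Optimality to second order in $\epsilon$ requires

$$\tau\Big\|\sum_j\xi_jb_j\Big\|^2\le\sum_j\lambda_j\xi_j^2\qquad\text{for all }\xi\in\mathbb R^N.$$

Thus $0<\lambda_j\le N|\cos\phi_j|$, where $\phi_j$ is the angle from $z$ to $b_j$. Take $\xi_j=\sin\phi_j/\lambda_j$, and keep only the component orthogonal to $z$ on the left. This gives $\tau\sum_j\sin^2\phi_j/\lambda_j\le1$. The angles are equally spaced modulo $\pi$, so they can be ordered with the $l$th satisfying $|\cos\phi|\le\pi l/N$. Consequently,

$$\frac1\tau\ge\sum_j\frac1{N|\cos\phi_j|}-1\ge\frac{\ln N}\pi-1>\delta^{-2}.$$

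Now let $\hat x$ be within $\delta^4$ of $(s,-s)$ in each coordinate, where $s\ge\delta^2$. Then $\min\{g_1,-g_2\}\ge2\delta^2+2\eta(\delta^2s-\delta^4)\ge2\delta^2$. By (11) and induction, every round returns $x=(1,-1)$. This proves (b).

## 4 Applications

### 4.1 Indefinite and bilinear objectives

Let $k=1$ and $|x_i|=1$ for all $i$. Consider an arbitrary objective $q(x)=[1,x^*]\,Q\,[1,x^*]^*$ with $Q$ Hermitian. Let $L_q$ and $U_q$ be the minimum and maximum of its linearization on $\mathcal K$.

We use the classical diagonal shift [7, 19]. The relaxation is strictly feasible, so SDP duality supplies a real diagonal matrix $\Lambda$ with $\operatorname{tr}\Lambda=L_q$ and $Q-\Lambda\succeq0$. Factor $Q-\Lambda=[c,B]^*[c,B]$. This gives an instance of (1) with $f=q-L_q$ on the feasible set and $U=U_q-L_q$. Corollary 1 now yields the following.

**Corollary 2.** *Let $\rho=0.54$ for real variables and $\rho=3/4$ for complex variables. Applied to the shifted instance with $T\ge33/\varepsilon$, Algorithm 1 returns a feasible point with*

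$$q(x^\sharp)\ge L_q+(\rho-\varepsilon)(U_q-L_q).$$

For a bilinear objective $\operatorname{Re}(u^*Mv)$, changing the sign of $u$ shows that $L_q=-U_q$. The ratios are then $0.08-2\varepsilon$ in the real case and $\frac12-2\varepsilon$ in the complex case.

### 4.2 MAXCUT

A better ratio is available for MAXCUT if the penalty is placed on the edges. Consider a connected graph with positive weights $w_{ij}$ that sum to one. Let $\mathcal E=\{X\succeq0\mid\operatorname{diag}X=\mathbf 1\}$, and let $X^\circ$ attain $U=\max_{\mathcal E}\sum w_{ij}(1-X_{ij})/2$. For $s\in[-1,1]$, write $s_-=\max\{-s,0\}$ and define

$$\kappa(s)=\frac{\arcsin s_--s_-}{\pi/2-1},\qquad p(s)=\frac{1-s}2-\kappa(s),\qquad C_\eta(X)=\sum w_{ij}\Big[\frac{1-X_{ij}}2-\eta\,p(X_{ij})\Big].$$

The function $\kappa$ is convex and nonnegative. The penalty $p$ is concave, vanishes at $\pm1$, and is positive in between. Replacing $p$ by its tangents at the current point gives an SDP with a linear penalty term, whose solution does not decrease $C_\eta$. Edge entries equal to $-1$, where the tangent is vertical, are held fixed.

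**Theorem 3.** *Let $\frac{\pi-2}{\pi+2}<\eta<1$. Every local maximizer $X$ of $C_\eta$ on $\mathcal E$ has the form $xx^\top$ with $x\in\{\pm1\}^n$. If also $C_\eta(X)\ge C_\eta(X^\circ)$, the corresponding cut has weight at least*

$$(1-\eta)U+\eta\,\kappa(1-2U).$$

*For $\eta=0.223$ this is at least $0.777\,U$. When $U=1-\varepsilon$, it is $1-O(\sqrt\varepsilon)$.*

*Proof.* Put $\theta_{ij}=\arccos X_{ij}$ and write $C_\eta=\sum w_{ij}\psi(\theta_{ij})$. The function $\psi$ is continuously differentiable, and

$$\psi''(\theta)=\frac{1-\eta}2\cos\theta\ \ \text{ for }\theta<\frac\pi2,\qquad\psi''(\theta)=\Big(\frac{1-\eta}2-\frac{2\eta}{\pi-2}\Big)\cos\theta\ \ \text{ for }\theta>\frac\pi2.$$

Both expressions are positive, so $\psi$ is strictly convex.

Let $X$ be the Gram matrix of unit vectors $v_i\in\mathbb R^n$. For $h>0$ and a uniformly random unit vector $u$, let $X^u$ be the Gram matrix of the vectors $(I+huu^\top)v_i$ after normalization. If $g$ is standard Gaussian, then $\theta^u_{ij}/\pi$ is the probability that the hyperplane with normal $(I+huu^\top)g$ separates $v_i$ from $v_j$. After averaging over $u$, the law of this normal is rotation invariant. Hence

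$$\mathbb E_u\,\theta^u_{ij}=\theta_{ij}.$$

Suppose that some edge has $0<\theta_{ij}<\pi$. Then $\theta^u_{ij}$ is a continuous nonconstant function of $u$, as one sees by taking $u$ parallel to $v_i+v_j$ and to $v_i-v_j$. Jensen's inequality gives $\mathbb E_uC_\eta(X^u)>C_\eta(X)$. Since $X^u\to X$ uniformly as $h\to0$, the point $X$ is not a local maximizer.

At a local maximizer, all edges therefore have $X_{ij}=\pm1$, and connectedness gives $X=xx^\top$. At such a point, $C_\eta$ is the weight of the cut. Finally, by convexity of $\kappa$,

$$C_\eta(X^\circ)=(1-\eta)U+\eta\sum w_{ij}\kappa(X^\circ_{ij})\ge(1-\eta)U+\eta\,\kappa(1-2U).\qquad∎$$

**Remark 1.** The same argument recovers the ratios of randomized rounding if the added term need not be a concave penalty. For any real symmetric $Q$ and $\varepsilon>0$, consider

$$\frac2\pi\sum_{i,j}Q_{ij}\arcsin X_{ij}-\varepsilon\sum_{i<j}\theta_{ij}(\pi-\theta_{ij}).$$

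This function is strictly convex in the angles, so all its local maximizers on $\mathcal E$ have rank one. At those points it equals $x^\top Qx$. Its first term is the expected value of hyperplane rounding. A local maximizer reached by ascent from a relaxed optimum thus attains the guarantees of [6, 7] up to the additive error $\varepsilon\pi^2n^2/8$. Related angle objectives on the circle appear in [20].

## 5 Conclusions

We have shown that sequential penalized SDP, with a gradually increasing parameter and a test of nearby initial points, is a constant-factor approximation algorithm for convex quadratic maximization under modulus constraints. The reason is that no local optimum can keep a large violation as the penalty grows. The relative loss $1/(2d)$ is asymptotically optimal. We have not determined the exact ratio for real scalar variables, which lies between $0.54$ and $2/\pi$ relative to the relaxed value. The analysis does not cover general quadratic constraints, or the $r\times r$ and RLT relaxations of [1].

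## Appendix A. Application to orthogonality constraints

Let $x\in\mathbb R^{n\ell\times k}$ consist of $n$ blocks of size $\ell\times k$, where $k\ge\ell$. We maximize $f(x)=\|Bx\|^2$ subject to each block having orthonormal rows. This includes the generalized Procrustes problem, for which randomized rounding is analyzed in [21] with a better constant.

Now $\mathcal K$ consists of the pairs with $X\succeq xx^\top$ in which the diagonal blocks of $X$ equal $I_\ell$. The quantities $U$, $S$ and $\Phi_\eta$ are defined as before. The final round takes a polar factor of each block of $A\hat x$, and it again satisfies (3).

**Theorem 4.** *For $0\le\eta<1$, every local maximizer $P$ of $\Phi_\eta$ on $\mathcal K$ satisfies*

$$(1-\eta)S(P)\le\max\{0,1-k\eta/\ell\}\,\Phi_\eta(P).$$

*Suppose that $P_0$ solves the relaxation and that, for $1\le t<T$, the point $P_t$ is a local maximizer of $\Phi_{t/T}$ with $\Phi_{t/T}(P_t)\ge\Phi_{t/T}(P_{t-1})$. Then the final round from the $x$-component of $P_{T-1}$ has value at least $(1-1/T)^TU$.*

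*Proof.* Put $\tau=1-\eta$ and $W=(X-xx^\top)^{1/2}$. The matrix $V=[x,W]$ locally maximizes $\|Bx\|^2+\tau\|BW\|^2$ on a product of Stiefel manifolds. Hence there is a symmetric block-diagonal matrix $\Lambda$ such that

$$Ax=\Lambda x,\qquad\tau AW=\Lambda W,\qquad\|B\Delta_x\|^2\le\langle\Delta,\Lambda\Delta\rangle=:\|\Delta\|_\Lambda^2$$

for every tangent vector $\Delta=[\Delta_x,\Delta_W]$. After rotating the blocks, we may assume $\Lambda=\operatorname{diag}(\lambda_a)$. Moving one row orthogonally to all rows of its block shows that $\lambda_a\ge0$.

Write the rows of $V$ as $(x_a,w_a)$. Put $\alpha_a=\lambda_a\|x_a\|^2$ and $\beta_a=\lambda_a\|w_a\|^2$. Then $\lambda_a=\alpha_a+\beta_a$, $\sum_a\alpha_a=f(x)$ and $\sum_a\beta_a=\tau S$.

For each standard basis matrix $E\in\mathbb R^{n\ell\times k}$, let $F=[WE,0]$, and let $\Delta$ be a tangent vector minimizing $\|F-\Delta\|_\Lambda$. Then $\langle\Delta,\Lambda F\rangle=\|\Delta\|^2_\Lambda$, so

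$$\|\Delta\|^2_\Lambda\ge\|B\Delta_x\|^2\ge2\tau\langle\Delta_x,AWE\rangle-\tau^2\|BWE\|^2=2\|\Delta\|_\Lambda^2-\tau\|F\|^2_\Lambda.$$

It follows that $\|F-\Delta\|_\Lambda^2\ge\eta\|F\|^2_\Lambda$. The right sides sum over $E$ to $k\eta\tau S$.

To bound the left side, let $M$ be the block-diagonal part of $FV^\top+VF^\top$. The matrix $F-NV$ is tangent whenever $N$ is block-diagonal and $N+N^\top=M$. Minimizing $\sum\lambda_aN_{ab}^2$ over such $N$ gives

$$\|F-\Delta\|_\Lambda^2\le\sum_{a<b}\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b}M_{ab}^2+\frac14\sum_a\lambda_aM_{aa}^2.$$

Here and below, $a$ and $b$ lie in the same block, and $0/0=0$. We have

$$\sum_EM_{ab}^2=\|w_a\|^2\|x_b\|^2+\|w_b\|^2\|x_a\|^2+2\langle w_a,w_b\rangle\langle x_a,x_b\rangle.$$

For $a\ne b$, the last term is nonpositive because the two rows of $V$ are orthogonal. Therefore

$$k\eta\tau S\le\sum_{a,b}\frac{\alpha_a\beta_b}{\alpha_a+\beta_b}\le\ell\,\frac{f(x)\,\tau S}{f(x)+\tau S},$$

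where the second step uses the superadditivity of $(\alpha,\beta)\mapsto\alpha\beta/(\alpha+\beta)$. If $S>0$, this rearranges to the first claim, and if $S=0$ that claim is immediate.

Since $k\ge\ell$, we obtain $S\le\Phi_\eta$. Each of the $T$ increases of $\eta$, including the last one to $\eta=1$, thus retains at least the fraction $1-1/T$ of the merit value. Inequality (3) completes the proof. ∎
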